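\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eqd}{\overset{\mathcal{D}}{=}}

\title{A Short Proof that Distance Distributions Characterize Multivariate Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Betken, Marjanovic and Proksch showed that, for a volume-regular and possibly asymmetric distance function, two sufficiently regular densities coincide as soon as their within-sample and between-sample distances have the same distribution. We prove their theorem by a single application of Fatou's lemma, without asymptotic expansions or remainder estimates. The within-sample terms are nonnegative, so only the between-sample term needs a bound. As a result, one domination condition replaces the two oscillation conditions and four integrability conditions of the original statement. For symmetric distances, a variant of the argument needs no oscillation bound at all. Two counterexamples show that in general the domination condition cannot be omitted.
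\end{abstract}

\section{Introduction}\label{sec:intro}

Many multivariate two-sample tests see the data only through pairwise distances. Examples are the energy test \cite{SR04}, the Cram\'er--von Mises test of Montero-Manso and Vilar \cite{MMV19} and the averaged Wilcoxon test of Betken, Marjanovic and Proksch \cite{BMP24}. Maa, Pearl and Bartoszy\'nski \cite{MPB96} justified this reduction for homogeneous, translation-invariant distances: under conditions on the densities, two laws agree precisely when the two within-sample distances and the between-sample distance are identically distributed. Betken, Marjanovic and Proksch \cite{BMP25} extended this to a class of distances that includes the Canberra distance.

To state their result, let $h:\R^k\times\R^k\to[0,\infty)$ vanish exactly on the diagonal. Neither symmetry nor a triangle inequality is assumed, and all functions in this article are measurable. Write $B_t(x)=\{y: h(x,y)<t\}$ and let $\Phi(x,t)$ be the Lebesgue measure of $B_t(x)$. Throughout, $X_1,X_2,X_3$ are i.i.d.\ with density $f$, $Y_1,Y_2,Y_3$ are i.i.d.\ with density $g$, and each $X_i$ is independent of each $Y_j$.

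\begin{Theorem}[Theorem 3 in \cite{BMP25}]\label{thm:BMP}
Suppose that the following conditions hold for some $\epsilon>0$.
\begin{enumerate}
\item[\textbf{(V)}] Volume-regularity: $\Phi(x,t)\to0$ as $t\to0^+$, and there are a point $\xi\in\R^k$, a function $\delta:\R^k\to(0,\infty)$ and constants $c,C>0$ such that, for $0<t<\epsilon$, we have $0<\Phi(\xi,t)<\infty$ and
\begin{equation*}
c\,\delta(x)\le \delta_t(x):=\frac{\Phi(x,t)}{\Phi(\xi,t)}\le C\,\delta(x)\qquad\text{for a.e. }x.
\end{equation*}
\item[\textbf{(L)}] Lebesgue differentiability: for $p\in\{f,g\}$ and a.e.\ $x$,
\begin{equation*}
\omega_p(x,t):=\frac{1}{\Phi(x,t)}\int_{B_t(x)}|p(y)-p(x)|\,dy\longrightarrow0\qquad\text{as }t\to0^+.
\end{equation*}
\item[\textbf{(O)}] Bounded centered oscillations: there is a constant $A$ such that $\omega_f(x,t)\le A$ and $\omega_g(x,t)\le A$ for a.e.\ $x$ and $0<t<\epsilon$.
\item[\textbf{(I)}] Integrability: $f\delta,\ g\delta,\ f^2\delta,\ g^2\delta\in L^1(\R^k)$.
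\end{enumerate}
Then
\begin{equation}\label{eq:equiv}
f=g\ \text{a.e.}\qquad\Longleftrightarrow\qquad h(X_1,X_2)\eqd h(Y_1,Y_2)\eqd h(X_3,Y_3).
\end{equation}
\end{Theorem}

\noindent
Our $\delta$ is the function $\delta(\cdot,\xi)$ of \cite{BMP25}. As in the proof given there, the same reference point $\xi$ is used in (V) and (I). Example \ref{ex:weight} shows that the theorem must be read in this way.

The proof in \cite{BMP25}, which is the only one known to us, determines the behavior as $t\to0^+$ of each of the probabilities
\begin{equation*}
F_{XX}(t)=\Prob(h(X_1,X_2)<t),\quad F_{YY}(t)=\Prob(h(Y_1,Y_2)<t),\quad F_{XY}(t)=\Prob(h(X_3,Y_3)<t).
\end{equation*}
Each is split into a main term, such as $\int f^2(x)\Phi(x,t)\,dx$, and a remainder. The three main terms are shown to be finite, and the three remainders are shown to be $o(\Phi(\xi,t))$ by dominated convergence. The expansions are then inserted into
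\begin{equation*}
D(t):=F_{XX}(t)+F_{YY}(t)-2F_{XY}(t).
\end{equation*}

We show that none of these expansions is needed. It is enough to bound $D(t)$ from below, and for this purpose the two within-sample terms require no estimate beyond their sign. The idea of looking at small distances goes back to \cite{MPB96}, and we take the ratio $D(t)/\Phi(\xi,t)$ from \cite{BMP25}. The combination $D(t)$ has the form of a squared maximum mean discrepancy \cite{GBR12}, although the kernel $\I\{h<t\}$ need not be positive definite. Our contribution is the one-sided argument, together with the weaker hypotheses that it allows.

Section \ref{sec:proof} gives the proof and two variants of it. Section \ref{sec:examples} treats concrete distances and two counterexamples, and Section \ref{sec:conclusion} discusses the limits of the method.

\section{Simplification}\label{sec:proof}

We need one piece of notation.

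\begin{Def}[Ball mean]
For $p\in L^1(\R^k)$ and $0<t<\epsilon$, let
\begin{equation*}
p_t(x):=\frac{1}{\Phi(x,t)}\int_{B_t(x)}p(y)\,dy .
\end{equation*}
Under (V) this is defined for a.e.\ $x$.
\end{Def}

\noindent
We use Fatou's lemma in its usual form: if $\varphi_n\ge-\psi$ a.e.\ for an integrable $\psi$, then $\liminf\int\varphi_n\ge\int\liminf\varphi_n$. Pointwise limits in $t$ are taken along an arbitrary sequence in $(0,\epsilon)$ tending to $0$, so that only countably many null sets occur.

\begin{Theorem}\label{thm:main}
Assume \textup{(V)}, assume that $f_t\to f$ and $g_t\to g$ a.e., and assume that
\begin{enumerate}
\item[\textbf{(M)}] there is a function $G$ with $fG\delta\in L^1(\R^k)$ such that $g_t\le G$ a.e.\ for $0<t<\epsilon$.
\end{enumerate}
Then
\begin{equation}\label{eq:bound}
\liminf_{t\to0^+}\frac{D(t)}{\Phi(\xi,t)}\ \ge\ c\int(f-g)^2\,\delta\,dx ,
\end{equation}
and the equivalence \eqref{eq:equiv} holds.
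\end{Theorem}

\noindent\textbf{Proof.}
By independence, $F_{XY}(t)=\int f(x)\int_{B_t(x)}g(y)\,dy\,dx=\Phi(\xi,t)\int fg_t\,\delta_t\,dx$, and likewise for $F_{XX}$ and $F_{YY}$. Since probabilities are finite, we may combine these identities into
\begin{equation}\label{eq:identity}
\frac{D(t)}{\Phi(\xi,t)}=\int q_t\,\delta_t\,dx,\qquad q_t:=ff_t+gg_t-2fg_t .
\end{equation}
The first two terms of $q_t$ are nonnegative, and $q_t\to(f-g)^2$ a.e. As $c\delta\le\delta_t\le C\delta$, it follows that a.e.
\begin{equation*}
q_t\,\delta_t\ge-2C\,fG\delta\qquad\text{and}\qquad\liminf_{t\to0^+}q_t\,\delta_t\ge c\,(f-g)^2\delta .
\end{equation*}
Fatou's lemma gives \eqref{eq:bound}. If the three distances have the same law, then $D\equiv0$, so \eqref{eq:bound} and $\delta>0$ force $f=g$ a.e. If $f=g$ a.e., the three pairs have the same law, and hence so do their distances. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:BMP}.}
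Since $|p_t(x)-p(x)|\le\omega_p(x,t)$, condition (L) gives $f_t\to f$ and $g_t\to g$ a.e., and (O) gives $g_t\le G:=g+A$. By (I), the function $fG\delta\le(f^2+g^2+Af)\,\delta$ is integrable. Theorem \ref{thm:main} applies. \qed

\medskip
\noindent
This completes the proof of Theorem \ref{thm:BMP}. The rest of the article concerns its hypotheses.

\begin{Remark}
We used neither the bound on $\omega_f$ nor the condition $g\delta\in L^1$, which in \cite{BMP25} control the remainders of $F_{XX}$ and $F_{YY}$. The argument also works where the expansions of \cite{BMP25} do not exist. For instance, if $\delta\equiv1$ and $g$ is bounded, then (M) holds for every density $f$, while the main term $\int f^2(x)\Phi(x,t)\,dx$ is infinite unless $f\in L^2$. Finally, $\delta_t$ need not converge (Remark 2 in \cite{BMP25}), so the normalized probabilities need not have limits. This causes no difficulty in \eqref{eq:bound}.
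\end{Remark}

\noindent
Any integrable lower bound will do in Fatou's lemma. Other choices remove square integrability or, for symmetric $h$, both oscillation bounds. Part (b) below is in the spirit of Novinger's proof \cite{Nov72} that a.e.\ convergence and convergence of norms imply convergence in $L^p$.

\begin{Theorem}\label{thm:variants}
Assume \textup{(V)} and \textup{(L)}. Then \eqref{eq:equiv} holds in each of the following cases:
\begin{enumerate}
\item[\textup{(a)}] \textup{(O)} holds and $f\delta\in L^1(\R^k)$;
\item[\textup{(b)}] $h$ is symmetric and $(f-g)^2\delta\in L^1(\R^k)$.
\end{enumerate}
\end{Theorem}

\noindent\textbf{Proof.}
(a) Write $q_t=ff_t+(g-2f)g_t$. This is nonnegative where $g\ge2f$. Where $g<2f$, condition (O) gives
\begin{equation*}
q_t\ge f(f-A)+(g-2f)(g+A)=(f-g)^2+Ag-3Af .
\end{equation*}
Hence $q_t\delta_t\ge-3AC\,f\delta$ a.e., and the proof of Theorem \ref{thm:main} goes through with this lower bound.

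(b) Let $u=f-g$ and suppose that $D\equiv0$. By symmetry and Fubini's theorem, $\int uu_t\,\delta_t\,dx=D(t)/\Phi(\xi,t)=0$. By Jensen's inequality, symmetry and Tonelli's theorem,
\begin{equation*}
\int u_t^2\,\delta_t\,dx\le\frac{1}{\Phi(\xi,t)}\int\!\!\int_{B_t(x)}u(y)^2\,dy\,dx=\int u^2\,\delta_t\,dy<\infty .
\end{equation*}
Thus $r_t:=(u+u_t)^2-2u^2$ satisfies $\int r_t\delta_t\,dx\le0$. Moreover, $r_t\delta_t\ge-2Cu^2\delta$ and $r_t\to2u^2$ a.e. Fatou's lemma yields $2c\int u^2\delta\,dx\le0$, so $u=0$ a.e. The other implication holds as before. \qed

\section{Examples}\label{sec:examples}

In every example below, for a.e.\ $x$ and all small $t$, the ball $B_t(x)$ lies in a Euclidean ball of radius $K_xt$ about $x$ and has volume at least $\kappa_xt^k$, where $K_x,\kappa_x>0$. Then $\omega_p(x,t)$ is at most a constant, depending on $x$, times the mean of $|p-p(x)|$ over that Euclidean ball. By the classical Lebesgue differentiation theorem, (L) therefore holds for all densities.

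\begin{Example}[Homogeneous, translation-invariant distances]
As in \cite{MPB96}, let $h$ be continuous with $h(ax+b,ay+b)=|a|\,h(x,y)$ for all $a\in\R$ and $b\in\R^k$. Taking $a=-1$ and $b=x+y$ shows that $h$ is symmetric. By compactness of the unit sphere, $h(x,y)$ lies between two positive multiples of $|x-y|$. Also $\Phi(x,t)=t^k\Phi(0,1)$, so (V) holds with $\delta\equiv1$. Theorem \ref{thm:variants}(b) gives \eqref{eq:equiv} whenever $f-g\in L^2$. This contains the theorem of \cite{MPB96} for densities, without the oscillation bounds required in Corollary 1 of \cite{BMP25}.
\end{Example}

\begin{Example}[Canberra distance]
Let $h(x,y)=\sum_{i=1}^k|x_i-y_i|/(|x_i|+|y_i|)$, with $0/0=0$. We recall the volume estimate from Example 2 of \cite{BMP25}. For $t<1/2$, the one-dimensional ball about $x_i\neq0$ is an interval of length $4t|x_i|/(1-t^2)$. The ball $B_t(x)$ contains the product of these intervals for radius $t/k$ and is contained in their product for radius $t$. Hence (V) holds with $\xi=(1,\dots,1)$ and $\delta(x)=\prod_i|x_i|$ off the coordinate hyperplanes. By Theorem \ref{thm:variants}(b), the single condition $\int(f-g)^2\prod_i|x_i|\,dx<\infty$ implies \eqref{eq:equiv}.
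\end{Example}

\noindent
The next two examples show that (M) cannot be deleted from Theorem \ref{thm:main}. Each violates just one of the six conditions in (O) and (I). In both, $k=1$ and $fg=0$, yet all three distances are uniformly distributed on $(0,1)$.

\begin{Example}[The bound on $\omega_g$ cannot be omitted]\label{ex:osc}
Let $f=\I_{(-1,0)}$ and $g(y)=\frac23y^{-1/3}\,\I_{(0,1)}(y)$, so that $\int f^2=1$ and $\int g^2=4/3$. Let $H_f$ and $H_g$ be the distribution functions of $|X_1-X_2|$ and $|Y_1-Y_2|$. They are continuous, and for $p\in\{f,g\}$,
\begin{equation}\label{eq:H}
r/2\le H_p(r)\le3r\qquad(0<r\le1).
\end{equation}
For the upper bound, the density of the difference of the two variables is at most $\int p^2$ by the Cauchy--Schwarz inequality. For the lower bound, divide the support into $m=\lceil1/r\rceil\le2/r$ equal intervals. Both variables fall into the same one with probability at least $1/m$. Now define
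\begin{equation*}
h(x,y)=\begin{cases}
H_f(|x-y|), & x,y<0,\\
H_g(|x-y|), & x,y\ge0,\\
\max(|x|^3,y), & x<0\le y,\\
1, & y<0\le x.
\end{cases}
\end{equation*}
Let $t<1/2$. By \eqref{eq:H}, the part of $B_t(x)$ in the half-line containing $x$ has length at least $t/3$ and lies in $(x-2t,x+2t)$. The remaining part is $[0,t)$ if $-t^{1/3}<x<0$ and is empty otherwise. In particular, it is empty for fixed $x$ and small $t$. Thus $t/3\le\Phi(x,t)\le5t$, and (V), (L) and (I) hold with $\delta\equiv1$. Moreover, $\omega_f\le1$.

The within-sample distances are uniform by the probability integral transform, and for $0<t<1$,
\begin{equation*}
F_{XY}(t)=\Prob(|X_3|<t^{1/3})\,\Prob(Y_3<t)=t^{1/3}\,t^{2/3}=t .
\end{equation*}
So \eqref{eq:equiv} fails. This also shows that symmetry is needed in Theorem \ref{thm:variants}(b).
\end{Example}

\begin{Example}[The condition $f\delta\in L^1$ cannot be omitted]\label{ex:weight}
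Let $f(x)=x^{-2}\,\I_{(1,\infty)}(x)$ and $g=\I_{(-1,0)}$, so that $1/X_i$ and $|Y_i|$ are uniform on $(0,1)$. Define
\begin{equation*}
h(x,y)=\begin{cases}
1-\min(|x|,|y|)/\max(|x|,|y|), & xy>0,\\
\max(x^{-2},y^2), & y<0<x,\\
\I\{x\ne y\}, & \text{otherwise}.
\end{cases}
\end{equation*}
Let $t<1/2$ and $x\ne0$. The points of $B_t(x)$ with the sign of $x$ are those with $(1-t)|x|<|y|<|x|/(1-t)$. They form an interval of length between $2t|x|$ and $3t|x|$. The remaining part is empty unless $x>t^{-1/2}$, in which case it is $(-\sqrt t,0)$ and has length $\sqrt t<tx$. Thus $2t|x|\le\Phi(x,t)\le4t|x|$, and (V) and (L) hold with $\xi=1$ and $\delta(x)=|x|$ for $x\neq0$. Both densities are bounded, so (O) holds. The functions $g\delta$, $f^2\delta$ and $g^2\delta$ are integrable, but $f\delta$ is not.

The ratio of the smaller to the larger of two independent uniform variables on $(0,1)$ is uniform, so both within-sample distances are uniform. Also $F_{XY}(t)=\sqrt t\,\sqrt t=t$ for $0<t<1$, and \eqref{eq:equiv} fails. Since $f,g\in L^1\cap L^2$, the weight in (I) cannot be chosen independently of the weight in (V).
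\end{Example}

\section{Conclusion}\label{sec:conclusion}

The characterization theorem of \cite{BMP25} follows from the identity \eqref{eq:identity} and Fatou's lemma. Given (V) and (L), the only further input is a bound on the between-sample term, and Examples \ref{ex:osc} and \ref{ex:weight} show that some such hypothesis is needed. Fatou's lemma gives no rate of convergence, so \eqref{eq:bound} does not replace the fixed-radius estimates in Theorem 4 and Corollary 3 of \cite{BMP25}, which we have not reproved. We leave open whether (V) and (L) alone imply \eqref{eq:equiv} when $h$ is symmetric.

\end{document}
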